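# A Short Proof of the Bias and Variance Formulae for Parametrically Guided Regression

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the theorem of Glad (1998) that estimating the parametric guide of a local polynomial estimator leaves the leading terms of its conditional bias and variance unchanged. No expansion in the parameter is made: the variance follows from a Lipschitz bound, and the bias from redrawing one response at a time. All degrees $p$ are treated together, and the guide may be misspecified. We add regularity conditions that the original statement omits, namely tail conditions, a Lipschitz guide on a bounded parameter set, and second moment bounds for the parameter estimator. Under these, both formulae hold for $p=1$ whenever $h\to0$ and $nh\to\infty$, as does the variance formula for every $p$. For $p\ne1$ the bias formula needs a smaller range of bandwidths, which we determine exactly. Examples show that the original statement fails outside this range, and that the moments need not exist if the fitted guide is unrestricted.

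*Key words:* bias reduction, conditional moments, local polynomial regression, parametric guide, semiparametric regression, stability

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, with design density $f$, regression function $m(t)=E(Y|X=t)$ and conditional variance $\sigma^2(t)$. The guided estimator of Glad (1998) divides the responses by a fitted parametric curve $m(\cdot,\hat\beta)$, smooths the quotients, and multiplies back. At a point $x$ it equals

$$\hat m=\sum_i w_iY_i\,\rho_{\hat\beta}(X_i),\qquad \rho_\beta(t)=\frac{m(x,\beta)}{m(t,\beta)},\tag{1}$$

where the $w_i$ are the local polynomial weights of degree $p$, kernel $K$ and bandwidth $h$.

Let $\beta_0$ be the limit of $\hat\beta$, and put $m_0=m(\cdot,\beta_0)$ and $r=m/m_0$. Let $s=p+1$ for odd $p$ and $s=p+2$ for even $p$. A subscript $X$ will indicate conditioning on the design $X_1,\dots,X_n$. The main result of Glad (1998, theorem 2) asserts that, as $h\to0$ and $nh\to\infty$,

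$$E_X\hat m=m(x)+h^sb(x)+o_P(h^s),\tag{2}$$

$$\mathrm{var}_X\,\hat m=\frac{\sigma^2(x)}{nhf(x)}\int K_{(p)}^2+o_P((nh)^{-1}).\tag{3}$$

Here $K_{(p)}$ is the equivalent kernel defined in section 2 and, with $\mu=\int u^sK_{(p)}(u)\,du$,

$$b(x)=\mu\, m_0(x)\times\begin{cases}\dfrac{r^{(p+1)}(x)}{(p+1)!},&p\text{ odd},\\[3mm] \dfrac{r^{(p+2)}(x)}{(p+2)!}+\dfrac{r^{(p+1)}(x)f'(x)}{(p+1)!\,f(x)},&p\text{ even}.\end{cases}$$

The original proof, written out for $p=1$, follows the treatment of densities in Hjort & Glad (1995). It expands $\rho_{\hat\beta}$ to second order in the parameter, which leaves two additional means, two variances and three covariances to be assessed. Martins-Filho *et al.* (2008) and Fan *et al.* (2009) establish asymptotic normality for wider classes of guided estimators. For that purpose it is enough to bound the effect of $\hat\beta$ in probability, but such a bound does not give the moments in (2) and (3).

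Our proof needs neither the expansion nor any covariance. For the variance, we bound the effect of $\hat\beta$ by $|\hat\beta-\beta_0|$ times a sum of conditionally independent terms. For the bias, we split $Y_i$ into signal and noise. The weights reproduce polynomials whether or not their coefficients are random, which takes care of the signal. The noise in $Y_i$ becomes independent of $\hat\beta$ once $Y_i$ is redrawn, and redrawing moves $\hat\beta$ by an amount of order $1/n$.

The ingredients have earlier sources. Hjort & Glad (1995) and Glad (1998) explain their results by the simultaneous smallness of $\hat\beta-\beta_0$ and $X_i-x$, and inequality (11) below expresses their observation. Replacing one observation is a standard device in the study of stable algorithms (Bousquet & Elisseeff, 2002), and Chen *et al.* (2022) use it to avoid sample splitting in two-step estimation. The facts about the weights are classical, see Ruppert & Wand (1994), Fan & Gijbels (1996, ch. 3) and Tsybakov (2009, sect. 1.6). We prove them to keep the argument self-contained.

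The theorem is not true exactly as printed, and our version differs from it in two respects. First, $E_X\hat m$ need not exist under the original hypotheses, so we supply regularity assumptions, conditions 2 and 3 below. Under these we obtain (3) for every $p$, and (2) for $p=1$, in the whole range $h\to0$, $nh\to\infty$. Second, for general $p$ we obtain (2) when

$$nh^{s-1}\to\infty\quad\text{if }p\ge1,\qquad\qquad nh^3\to\infty\quad\text{if }p=0,\tag{4}$$

and we give counterexamples for every other bandwidth sequence. The range (4) contains the optimal order $h\asymp n^{-1/(2s+1)}$. The need for $nh^3\to\infty$ at even degrees is already known for unguided estimators (Fan & Gijbels, 1996, theorem 3.1).

Section 2 deals with the weights and with a fixed guide. Section 3 proves the main theorem. The counterexamples, which the proof does not use, are in section 4.

## 2. The estimator with a fixed guide

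Put $u_i=(X_i-x)/h$ and $z(u)=(1,u,\dots,u^p)^{\mathrm T}$, and let

$$N=\int zz^{\mathrm T}K,\qquad \hat N=\frac1{nh}\sum_i z(u_i)z(u_i)^{\mathrm T}K(u_i).$$

With $e_1$ the first unit vector, the weights and the equivalent kernel are

$$w_i=\frac1{nh}\,e_1^{\mathrm T}\hat N^{-1}z(u_i)K(u_i),\qquad K_{(p)}(u)=e_1^{\mathrm T}N^{-1}z(u)K(u).\tag{5}$$

By Cramer's rule this $K_{(p)}$ is the kernel used by Glad. We work on the event that $\hat N$ is invertible, whose probability will be seen to tend to one. Throughout, $h\to0$ and $nh\to\infty$, and $C$ stands for non-random constants. The first set of assumptions is that of Glad (1998).

**Condition 1**

Let $S$ be a compact interval centred at $x$.

(a) $f\in\mathscr C^1(S)$ and $f>0$ on $S$.
(b) $\sigma^2\in\mathscr C(S)$.
(c) $m\in\mathscr C^s(S)$.
(d) $K$ is a bounded symmetric density and $\int u^4K<\infty$.

A kernel of unbounded support also sees observations outside $S$. Let $D=S$ if $K$ has compact support, and otherwise let $D$ be the support of $f$. For small $h$, only points $X_i\in D$ receive weight, and sums over weights are restricted to these.

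**Condition 2**

(a) $f$, $m$ and $\sigma^2$ are bounded on $D$.
(b) $\int|u|^{p+s}K<\infty$ and, for even $p$, $\int u^{4p+2}K^2<\infty$.

For compactly supported $K$, condition 2 follows from condition 1. For $p\le1$, part (b) always does.

To treat both parities at once, put $\lambda=\tau_n=0$ for odd $p$, and

$$\lambda=\mu f'(x)/f(x),\qquad \tau_n=(nh^3)^{-1/2}\qquad\text{for even }p.$$

**Lemma 1**

*Assume conditions 1 and 2. Let $g$ be bounded on $D$ and continuous at $x$, and let $|\phi(u)|\le1+|u|^s$. Then, with limits in probability,*

(i) *$\sum w_iP(u_i)=P(0)$ for every polynomial $P$ of degree at most $p$;*

(ii) *$\sum w_i\phi(u_i)g(X_i)\to g(x)\int\phi K_{(p)}$ and $\sum|w_i\phi(u_i)|=O_P(1)$;*

(iii) *$nh\sum w_i^2g(X_i)\to \{g(x)/f(x)\}\int K_{(p)}^2$;*

(iv) *$\lambda_n:=h^{-1}\sum w_iu_i^{s-1}=\lambda+o_P(1)+O_P(\tau_n)$.*

*Proof.* Part (i) is the identity $\sum w_iz(u_i)^{\mathrm T}=e_1^{\mathrm T}\hat N^{-1}\hat N=e_1^{\mathrm T}$.

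If $\psi$ is integrable and vanishes where $K$ does, then

$$\frac1{nh}\sum_i\psi(u_i)g(X_i)\to f(x)g(x)\int\psi.\tag{6}$$

Indeed, the mean converges by dominated convergence, and for bounded $\psi$ the variance is $O((nh)^{-1})$. Truncating a general $\psi$ at height $M$ changes the left side by at most $C\int_{|\psi|>M}|\psi|$ in $L_1$. In particular $\hat N\to f(x)N$, which is positive definite. Parts (ii) and (iii) now follow from (5) on taking $\psi=z\phi K$, $|z\phi|K$ and $zz^{\mathrm T}K^2$ in (6).

For odd $p$, (iv) is contained in (i). For even $p$, let $P$ be the $L_2(K)$-projection of $u^{p+1}$ on the polynomials of degree at most $p$. Put $\psi=(u^{p+1}-P)zK$, so that $\int\psi=0$. By symmetry $P$ is odd, so (i) gives

$$h\lambda_n=\sum_iw_i\{u_i^{p+1}-P(u_i)\}=e_1^{\mathrm T}\hat N^{-1}\cdot\frac1{nh}\sum_i\psi(u_i).$$

The last average has variance $O((nh)^{-1})$, and by dominated convergence its mean is

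$$\int\psi(u)\{f(x+hu)-f(x)\}\,du=hf'(x)\int u\psi+o(h).$$

Finally $e_1^{\mathrm T}N^{-1}\int u\psi=\int(u^{p+2}-uP)K_{(p)}=\mu$, because $\int zK_{(p)}=e_1$ and $uP$ has degree at most $p$ and no constant term. ∎

For a function $g$ on $D$ that belongs to $\mathscr C^s(S)$, define a norm and the smoothing error by

$$\|g\|_*=\sup_D|g|+\max_{k\le s}\sup_S|g^{(k)}|,\qquad L(g)=\sum_iw_ig(X_i)-g(x).$$

Write $g(t)=\sum_{k<s}g^{(k)}(x)(t-x)^k/k!+(t-x)^sR_g(t)$. By Taylor's theorem, $R_g$ is continuous at $x$ with $R_g(x)=g^{(s)}(x)/s!$. Also $\sup_D|R_g|\le C\|g\|_*$, by Lagrange's remainder on $S$ and because $|t-x|$ is bounded below outside $S$. Lemma 1(i) gives the exact formula

$$L(g)=h^s\Big\{\lambda_n\frac{g^{(s-1)}(x)}{(s-1)!}+\sum_iw_iu_i^sR_g(X_i)\Big\}.\tag{7}$$

Hence, by (ii) and (iv),

$$|L(g)|\le h^s\Lambda_n\|g\|_*\quad\text{for all }g\text{ simultaneously},\tag{8}$$

where $\Lambda_n=O_P(1+\tau_n)$ depends on the design alone.

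Now let $m^*=\sum w_iY_i\rho_0(X_i)$, with $\rho_0(t)=m_0(x)/m_0(t)$, be the estimator with a fixed guide $m_0$.

**Theorem 1**

*Assume conditions 1 and 2, and let $m_0\in\mathscr C^s(S)$ satisfy $|m_0|>\delta>0$ on $D$. As $h\to0$ and $nh\to\infty$, the estimator $m^*$ has the variance in (3), and*

$$E_Xm^*=m(x)+h^s\{b(x)+o_P(1)+O_P(\tau_n)\}.$$

*Proof.* The bias is $L(g)$ with $g=m\rho_0=m_0(x)r$; apply lemma 1(ii) and (iv) in (7). The variance is $\sum w_i^2(\sigma^2\rho_0^2)(X_i)$; apply lemma 1(iii). ∎

## 3. The estimator with an estimated guide

As in Glad (1998), the parametric family need not contain $m$, and $\hat\beta$ is a function of the sample that admits a representation

$$\hat\beta-\beta_0=\frac1n\sum_{i=1}^nI(X_i,Y_i)+\Delta_n,\tag{9}$$

where $I(X,Y)$ has mean zero and finite covariance matrix. The bias term of order $1/n$ is included in $\Delta_n$. Write $\|Z\|_X=(E_X|Z|^2)^{1/2}$.

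**Condition 3**

(a) $\beta_0$ and the values of $\hat\beta$ lie in a bounded set $B$, on which $\|\rho_\beta-\rho_{\beta'}\|_*\le C|\beta-\beta'|$.
(b) $E(|I(X,Y)|^2\,|\,X=t)$ is bounded on $D$, and $\|\Delta_n\|_X=O_P(1/n)$.

The inequality in (a) holds, for instance, if $D$ and $B$ are compact, $B$ is convex, and $m(t,\beta)$ is of class $\mathscr C^{s+1}$ and free of zeros near $D\times B$. Unbounded $\hat\beta$ is taken up in remark 3. The bound on $\Delta_n$ is the conditional mean square form of the order $O_P(1/n)$ required in Hjort & Glad (1995), where (9) originates.

**Theorem 2**

*Assume (9) and conditions 1–3, and let $m_0=m(\cdot,\beta_0)\in\mathscr C^s(S)$ satisfy $|m_0|>\delta>0$ on $D$. For every $p\ge0$, as $h\to0$ and $nh\to\infty$, the estimator (1) has the variance in (3), and*

$$E_X\hat m=m(x)+h^sb(x)+o_P(h^s)+O_P(h^s\tau_n+h/n).$$

*In particular (2) holds under (4), which for $p=1$ is no further restriction.*

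*Proof.* We compare $\hat m$ with $m^*$, using two facts.

The first concerns $\hat\beta$. Let $\hat\beta^{(i)}$ be the estimate obtained when $Y_i$ is replaced by a fresh draw from its conditional distribution given $X_i$. Given the design, the new sample has the same distribution as the old one. Only one summand and the remainder in (9) change, so $\|\hat\beta-\hat\beta^{(i)}\|_X\le 2\|I(X_i,Y_i)\|_X/n+2\|\Delta_n\|_X$. Also, the average in (9) has unconditional second moment $O(1/n)$. Markov's inequality and condition 3(b) therefore give

$$\|\hat\beta-\beta_0\|_X=O_P(n^{-1/2}),\qquad\max_{i:\,X_i\in D}\|\hat\beta-\hat\beta^{(i)}\|_X=O_P(n^{-1}).\tag{10}$$

The second fact is that $\rho_\beta(x)=1$ for every $\beta$. With $d_i=\min(|X_i-x|,1)$, condition 3(a) and the mean value theorem then give

$$|\rho_\beta(X_i)-\rho_{\beta'}(X_i)|\le Cd_i|\beta-\beta'|,\qquad\beta,\beta'\in B.\tag{11}$$

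By lemma 1(ii) and (iii), $\sum|w_i|d_i=O_P(h)$ and $\sum w_i^2d_i^2=o_P((nh)^{-1})$.

*Variance.* By (11), $|\hat m-m^*|\le C|\hat\beta-\beta_0|A$, where $A=\sum|w_i|d_i|Y_i|$. The terms of $A$ are independent given the design, so $E_XA=O_P(h)$ and $\mathrm{var}_XA=o_P((nh)^{-1})$. Splitting $A$ into its mean and its deviation, we get

$$\|\hat m-m^*\|_X\le C\|\hat\beta-\beta_0\|_X\,E_XA+C\,\mathrm{diam}(B)\,\|A-E_XA\|_X=o_P((nh)^{-1/2}).$$

The conditional standard deviations of $\hat m$ and $m^*$ differ by at most this amount, so (3) follows from theorem 1.

*Bias.* Put $\varepsilon_i=Y_i-m(X_i)$ and $\gamma=\rho_{\hat\beta}-\rho_0$. Since $\gamma(x)=0$,

$$\hat m-m^*=L(m\gamma)+\sum_iw_i\varepsilon_i\gamma(X_i).$$

The bound (8) applies to the random function $m\gamma$, and $\|m\gamma\|_*\le C|\hat\beta-\beta_0|$ by Leibniz's rule. Thus, by (10),

$$E_X|L(m\gamma)|=O_P\big(h^s(1+\tau_n)n^{-1/2}\big).$$

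Given the design, $\varepsilon_i$ has mean zero and is independent of $\hat\beta^{(i)}$. By (11) and the Cauchy–Schwarz inequality,

$$|E_X\,\varepsilon_i\gamma(X_i)|=\big|E_X\,\varepsilon_i\{\rho_{\hat\beta}(X_i)-\rho_{\hat\beta^{(i)}}(X_i)\}\big|\le Cd_i\|\hat\beta-\hat\beta^{(i)}\|_X.$$

Multiplying by $|w_i|$, summing and using (10) gives $O_P(h/n)$. The stated expectation now follows from theorem 1. ∎

*Remark 1.* Both $h^s\tau_n$ and $h/n$ are $o((nh)^{-1/2})$. Under the assumptions of theorem 2, the usual mean squared error formula therefore holds for every $p$ without (4):

$$E_X\{\hat m-m(x)\}^2=h^{2s}b(x)^2+\frac{\sigma^2(x)}{nhf(x)}\int K_{(p)}^2+o_P\big(h^{2s}+(nh)^{-1}\big).$$

*Remark 2.* The original proof uses $E_XI(X_i,Y_i)=0$, which can fail for a misspecified guide and is not needed above. Consider least squares for $m(t,\beta)=\beta^{\mathrm T}\xi(t)$, where $\xi$ is bounded on the support of $f$, $G=E\xi(X)\xi(X)^{\mathrm T}$ is invertible and $EY^2<\infty$. Here $I=G^{-1}\xi(X)\{Y-m_0(X)\}$, whose conditional mean is $G^{-1}\xi(X)\{m(X)-m_0(X)\}$.

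Condition 3(b) nevertheless holds. With $\hat G$ the sample version of $G$ and $\bar I$ the average in (9), we have $\Delta_n=(\hat G^{-1}-G^{-1})G\bar I$. The first factor depends only on the design and is $O_P(n^{-1/2})$, and $\|\bar I\|_X=O_P(n^{-1/2})$.

*Remark 3.* Suppose that $\hat\beta$ satisfies condition 3(b) but is not confined to a bounded set. Let $B$ be a closed ball around $\beta_0$, however small, on which the inequality in 3(a) holds. Let $\bar m$ be the estimator that uses the point of $B$ nearest to $\hat\beta$. Projection on $B$ does not increase distances, so it preserves (10), and the conclusions of theorem 2 hold for $\bar m$.

Moreover $P(\hat m=\bar m)\to1$, and the conclusions pass to $\hat m$ itself whenever $\|\hat m-\bar m\|_X=O_P(h/n)$. The only role of the boundedness assumption is thus to control an event of vanishing probability. The first example below shows that some such control is indispensable.

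## 4. Limits of validity

In all three examples $X$ is uniform on $[-1,1]$, $x=0$, and $K$ is any kernel allowed by conditions 1 and 2. Each example satisfies the hypotheses stated in Glad (1998).

### 4.1. A linear guide

Let $Y=1+\varepsilon$ with $\varepsilon$ standard normal and independent of $X$, and fit $m(t,\beta)=1+\beta t$ by maximum likelihood. Then $\hat\beta=\sum X_i\varepsilon_i/\sum X_i^2$, $\beta_0=0$ and $m_0=m=1$. In terms of the residuals $\hat\varepsilon_i=Y_i-1-\hat\beta X_i$,

$$\hat m=1+\sum_i\frac{w_i\hat\varepsilon_i}{1+\hat\beta X_i}.$$

Given the design, $\hat\beta$ is normal and independent of the residuals, which are almost surely non-zero for $n\ge2$. Given the residuals as well, $\hat m$ is a rational function of $\hat\beta$ with a real pole at $-1/X_i$ for each $w_i\ne0$. Hence $E_X|\hat m|=\infty$. Without an assumption on the fitted guide, as opposed to its limit $m_0$, the left sides of (2) and (3) may be undefined.

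### 4.2. A reciprocal guide

Let $p\ge2$. Let $Y=1+\varepsilon$, where $\varepsilon$ is independent of $X$ and has a smooth density on $[-\frac12,\frac12]$, mean zero and variance $\sigma^2$. Take

$$m(t,\beta)=\frac1{1+\beta t},\qquad\hat\beta=\frac1n\sum_{i=1}^n\mathrm{sgn}(X_i)(Y_i-1).$$

All assumptions of theorem 2 hold, with $B=[-\frac12,\frac12]$, $\beta_0=0$ and $\Delta_n=0$. Since $r=1$, we have $b(0)=0$. But $\hat m=\sum w_iY_i(1+\hat\beta X_i)$, so by lemma 1(ii)

$$E_X\hat m-1=\frac{\sigma^2}n\sum_iw_i|X_i|=\frac{\sigma^2h}n\{c+o_P(1)\},\qquad c=\int|u|K_{(p)}.$$

To see that $c\ne0$, note that $c=Q(0)$, where the even polynomial $Q$ is the $L_2(K)$-projection of $|u|$ on the polynomials of degree at most $p$. Let $k=\lfloor p/2\rfloor$. If $Q(0)=0$, then $u-Q(u)$ has at most $k+1$ terms, and so at most $k$ positive zeros by Descartes' rule. Some even polynomial of degree at most $2k$ then has the same sign as $|u|-Q(u)$ at all but finitely many points. This contradicts the orthogonality that defines $Q$.

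The term $h/n$ in theorem 2 is therefore attained, and (2) fails unless $nh^{s-1}\to\infty$.

### 4.3. A constant guide

Let $p=0$ and $Y=2+X+\varepsilon$, with $\varepsilon$ as in section 4.2, and fit a constant guide by the sample mean. The assumptions of theorem 2 hold, and again $b(0)=0$. The conditional bias is $h^2\tau_nZ_n$, where

$$Z_n=\frac{(nh)^{-1/2}\sum u_iK(u_i)}{(nh)^{-1}\sum K(u_i)}.$$

By Lindeberg's theorem and (6), $Z_n$ converges in distribution to $\mathcal N(0,2\int u^2K^2)$. Hence (2) fails unless $nh^3\to\infty$. Together with section 4.2, this shows that (4) is exactly the range of bandwidths in which the assumptions of theorem 2 imply (2).
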